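# DISTRIBUTED LEAST SQUARE RANKING WITH RANDOM FEATURES: A CORRECTED RATE WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we revisit the main theorem of *Distributed Least Square Ranking with Random Features*, which asserts the rate $n^{-r/(1+r)}$ in the RKHS norm for the estimator DRank-RF, where $n$ is the effective local sample size. That theorem cannot be proved at full strength, because it is false. One example refutes it for every $r\in(0,1]$ and every admissible tuning. We prove a corrected theorem under the same hypotheses, in the seminorm of the excess ranking risk. The bound is the asserted rate plus one noise term, and the example shows that this term is needed. The proof consists of three short lemmas and uses no earlier learning bound. We also give conditions under which the asserted exponent is recovered.

## 1 INTRODUCTION

Pairwise ranking with kernels is expensive on large samples. Divide-and-conquer methods lower the cost by averaging estimators trained on subsets of the data (Zhang et al., 2013; Chen et al., 2021). Random features lower it further by replacing the kernel with a finite-dimensional Monte Carlo approximation (Rahimi & Recht, 2007). The paper *Distributed Least Square Ranking with Random Features*, cited below as [DRF], combines the two in the estimator DRank-RF.

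Theorem 1 of [DRF] is a high-probability convergence rate for this estimator. Its argument takes eight lemmas and four quoted propositions, and imports its central estimates from work on regression. The statement is incorrect, so a simpler proof must begin with a correction.

This paper makes three contributions. 1) We give a short proof of a corrected bound, valid for every partition, every number of features and every confidence level (Theorem 1). 2) We disprove the original statement, and show that changing the norm alone does not repair it (Theorem 2). 3) We recover the original exponent in several regimes. For $r\le 1/2$, it suffices to change the regularization parameter (Corollary 1).

Section 2 recalls the estimator and the original claim. Section 3 states the results, and Section 4 compares them with earlier work. Complete proofs are in the Appendix.

## 2 BACKGROUND

Let $D=\{(x_i,y_i)\}_{i=1}^N$ be drawn independently from a distribution $\rho$ on $\mathcal X\times[-b,b]$, with $\mathcal X$ compact. Write $\rho_{\mathcal X}$ for the input marginal and $f_\rho(x)=\mathbb E[y\mid x]$. The kernel has the form
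$$K(x,x')=\mathbb E_{\omega\sim\varrho}\,\psi(x,\omega)\psi(x',\omega),$$
and its reproducing kernel Hilbert space (RKHS) is $(\mathcal H_K,\|\cdot\|_K)$. We abbreviate $K_x=K(x,\cdot)$ and $\psi_\omega=\psi(\cdot,\omega)$.

### 2.1 LEAST SQUARE RANKING

The ranking risk is $\mathcal E(f)=\mathbb E\,(y-y'-f(x)+f(x'))^2$, where $(x,y)$ and $(x',y')$ are independent. Expanding the square gives
$$\mathcal E(f)-\mathcal E(f_\rho)=2|f-f_\rho|_\rho^2,\qquad |f|_\rho^2:=\operatorname{Var}_{\rho_{\mathcal X}}(f).$$
We call $|\cdot|_\rho$ the ranking seminorm. The integral operator of [DRF] is
$$L_Kf=\int (f(x)-\mathbb Ef)\,K_x\,d\rho_{\mathcal X}(x).$$
It is positive on $\mathcal H_K$, and $\langle f,L_Kf\rangle_K=|f|_\rho^2$.

### 2.2 DRANK-RF AND ITS CLAIMED RATE

Draw $\omega_1,\dots,\omega_m$ from $\varrho$, independently of each other and of $D$. Put
$$\phi(x)=m^{-1/2}(\psi(x,\omega_i))_{i\le m},\qquad f_g=g^T\phi\quad(g\in\mathbb R^m).$$
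Split $D$ into fixed disjoint blocks $D_1,\dots,D_p$ of sizes $n_j\ge1$, and set
$$w_j=\frac{n_j^2}{\sum_k n_k^2},\qquad n=\frac{\sum_k n_k^2}{N},\qquad n_*=\frac{\sum_k n_k^2}{\max_k n_k}.$$
Then $N/p\le n\le n_*\le N$. For equal blocks, $n=N/p$ and $n_*=N$.

Let $\bar\phi_j$ be the mean of $\phi$ over block $j$. Let $Z_j$ be the matrix with rows $(\phi(x_i)-\bar\phi_j)^T/\sqrt{n_j}$, and let $\bar y_j$ be the vector with entries $y_i/\sqrt{n_j}$, where $i$ runs over that block. DRank-RF is
$$\bar f=\sum_j w_jf_{g_j},\qquad g_j=\Big(Z_j^TZ_j+\frac\lambda2I\Big)^{-1}Z_j^T\bar y_j. \tag{1}$$

**Assumption 1.** The map $\psi$ is continuous, $|\psi|\le\tau$ almost surely with $\tau\ge1$, and $L_K^{-r}f_\rho\in\mathcal H_K$ for some $0<r\le1$.

Theorem 1 of [DRF] claims that, under Assumption 1, the choices $\lambda=\mathcal O(n^{-1/(1+r)})$ and $m=\Omega(n^{2r/(1+r)})$ give, with probability at least $1-\delta$,
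$$\|\bar f-f_\rho\|_K=\mathcal O\big(n^{-\frac r{1+r}}\log(1/\delta)\big). \tag{2}$$

## 3 THEORETICAL ANALYSIS

Let $C$ be the covariance matrix of $\phi(x)$ given the features. The effective dimensions are
$$\mathcal N_m=\operatorname{Tr}C\big(C+\tfrac\lambda2I\big)^{-1},\qquad \mathcal N=\operatorname{Tr}L_K\big(L_K+\tfrac\lambda2I\big)^{-1}.$$
Since $\operatorname{Tr}C\le\tau^2$, we always have $\mathcal N_m\le\min\{m,2\tau^2/\lambda\}$. Let $\sigma$ be an almost sure bound on $|y-f_\rho(x)|$. The value $\sigma=2b$ is always allowed.

### 3.1 CONVERGENCE RATE OF DRANK-RF

**Theorem 1.** *Under Assumption 1, take any partition, any $m\ge1$, any $\lambda\in(0,2]$ and any $\delta\in(0,1]$. Put*
$$s=\min\{r,\tfrac12\},\quad R=\tau^2\|L_K^{-r}f_\rho\|_K,\quad t=\log\frac7\delta,\quad \Gamma=4+\frac{34\tau^2(t+\log 3n)}{n\lambda}.$$
*With probability at least $1-6\delta/7$,*
$$|\bar f-f_\rho|_\rho\le 2R\,\Gamma\lambda^{s+\frac12}+17\tau^2R\sqrt{\frac{\Gamma t}{m}}+\sigma\sqrt{\frac{2\Gamma t\,\mathcal N_m}{n_*}}. \tag{3}$$
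*In particular, if $\lambda\asymp n^{-1/(1+r)}$ and $m=\Omega(n^{2r/(1+r)})$, then with probability at least $1-\delta$,*
$$|\bar f-f_\rho|_\rho=\mathcal O\left(\Big(n^{-\frac r{1+r}}+\sigma\sqrt{\mathcal N_m/n_*}\Big)\log\frac7\delta\right)=\mathcal O\Big(n^{-\frac r{2(1+r)}}\log\frac7\delta\Big). \tag{4}$$

**Remark 1.** The first bound in (4) differs from (2) in the norm and in the noise term. It keeps the hypotheses, the tuning and the arbitrary block sizes. It also keeps the dependence on the confidence, since $\log(7/\delta)\le4\log(1/\delta)$ for $\delta\le1/2$. No logarithm of $n$ or $m$ is hidden.

**Corollary 1.** *Under Assumption 1, let $\lambda\le2$ and $m=\Omega(n^{2r/(1+r)})$. With probability at least $1-\delta$,*
$$|\bar f-f_\rho|_\rho=\mathcal O\big(n^{-\frac r{1+r}}\log(7/\delta)\big)$$
*if $r\le1/2$ and $\lambda\asymp n^{-1/(2+2r)}$. The same holds with the original choice $\lambda\asymp n^{-1/(1+r)}$ in each of these cases:*

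- *(a) $\sigma=0$;*
- *(b) $r\le1/3$ and $m\asymp n^{2r/(1+r)}$;*
- *(c) the blocks are equal and $p\ge N^{r/(1+2r)}$;*
- *(d) the capacity condition $\mathcal N=\mathcal O(\lambda^{r-1})$ holds.*

**Remark 2.** Suppose that $\mathcal H_K$ is finite-dimensional and contains the features, and that $L_K$ is injective. Then (d) holds and the two norms are equivalent. In this case the rate in (2) is valid in the RKHS norm as well.

### 3.2 LOWER BOUND FOR DRANK-RF

**Theorem 2.** *There exist a shift-invariant kernel, features $\psi_\omega\in\mathcal H_K$ and a distribution $\rho$ that satisfy Assumption 1 for every $r\in(0,1]$ and have the following property. Given $r$ and $A\ge1$, there are $c,n_0>0$ such that, for every partition with $n\ge n_0$, every $0<\lambda\le An^{-1/(1+r)}$ and every $m\ge n^{2r/(1+r)}/A$, each of*
$$|\bar f-f_\rho|_\rho\ge\frac c{\log n}\sqrt{\frac{\min\{m,n^{1/(1+r)}\}}N}, \tag{5}$$
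$$\|\bar f-f_\rho\|_K\ge\frac c{\log n}\sqrt{\frac{n^{1/(1+r)}}N} \tag{6}$$
*holds with probability at least $1/24$.*

**Remark 3.** Fix $p$, so that $N\asymp n$, and take $\delta<1/24$. The right side of (6) has order $n^{-r/(2+2r)}/\log n$, so (2) is false for every $r$. By (5), the claim also fails in the ranking seminorm: for every admissible $m$ when $r>1/3$, and for $m\ge n^{1/(1+r)}$ otherwise. The last exponent in (4) is therefore the best possible under the stated hypotheses.

For $p=1$, the communication variant in [DRF] returns (1) after one round. Hence (6) refutes Theorem 2 of that paper too.

**Remark 4.** Two steps in [DRF] account for the discrepancy. First, its Eq. (31) contains the additive term $(\lambda|D|)^{-1/2}$. For $p=1$ this is $n^{-r/(2+2r)}$, the square root of the rate then concluded. Second, its estimate $\|S_m(S_m^*S_m+\frac\lambda2I)^{-1/2}\|\le1$ concerns a map into $L^2$, but is used to bound RKHS norms.

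No tuning gives a general result in the RKHS norm. For the Gaussian kernel on $[0,1]$, every element of $\mathcal H_K$ extends to a real-analytic, square-integrable function on $\mathbb R$. A nonzero finite sum of sinusoids has no such extension. With random Fourier features, $\bar f$ therefore lies in $\mathcal H_K$ only when $\bar f=0$.

## 4 COMPARED WITH THE RELATED WORKS

The argument of [DRF] follows the integral operator analysis of Rudi & Rosasco (2017) and its distributed versions (Li et al., 2019; Liu et al., 2021). It passes through the undistributed estimator and two regularized population solutions. Our proof compares every local solution directly with one explicit vector. Its only external tools are the Golden–Thompson inequality and the Hoeffding and Bernstein inequalities in Hilbert space.

Table 1 lists the nearest analyses. None applies directly here, since the tuning of [DRF] allows $m\lambda\to0$ for $r<1/2$ and has $n\lambda^2\to0$ for $r<1$.

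Table 1: Scope of the nearest analyses. Logarithms are omitted from the size conditions.

| Work | Setting | Guarantee | Size conditions |
|---|---|---|---|
| Rudi & Rosasco (2017); Wang (2026) | regression, random features | in probability | at least $m\gtrsim\lambda^{-1}$, $n\ge n_0$ |
| Lanthaler & Nelsen (2023) | regression, random features | in probability | $m\gtrsim\lambda^{-1}$, $n\gtrsim\lambda^{-2}$ |
| Mourtada & Rosasco (2022) | well-specified ridge regression | in expectation | none |
| Eq. (3) | distributed ranking, random features | in probability | none |

These works go further in other directions. Rudi & Rosasco need fewer features under capacity assumptions, Wang treats misspecified targets and heavy-tailed noise, and Lanthaler & Nelsen treat vector-valued outputs.

Our ingredients have known origins. Lemma 1 is the usual split of the ridge error into bias, approximation and noise (Hsu et al., 2014; Mourtada & Rosasco, 2022), for which a one-sided covariance bound is known to suffice. Lemma 2 combines the method of Ahlswede & Winter (2002), the dimension-free trace device of Hsu et al. (2011), and the pairing of observations used for U-statistics by Hoeffding (1963). Lemma 3 is Maurey's sampling argument, as used by Rahimi & Recht (2008), with a truncated coefficient as in Lanthaler & Nelsen (2023). The lower bound is a Cramér–Rao type argument for linear estimators.

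Two choices keep the combined proof short. We average the covariance defects of the blocks before taking a tail bound, so no block has to be large. We also approximate $f_\rho$ on the population and on all blocks at once, so no comparison of the exact and approximate kernel operators is needed.

## 5 CONCLUSIONS

The rate claimed for DRank-RF is false as stated. Under the same hypotheses and tuning, the error in the ranking seminorm is at most that rate plus a noise term, and the resulting worst-case exponent $r/(2+2r)$ is sharp. The proof needs one identity, one covariance bound and one sampling argument. We have not attempted a corrected rate for the communication variant.

## REFERENCES

[DRF] *Distributed Least Square Ranking with Random Features.* Manuscript.

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 2002.

R. Bhatia. *Matrix Analysis.* Springer, 1997.

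H. Chen, Y. Wang, Y. Wang, and F. Zheng. Distributed ranking with communications: Approximation analysis and applications. *AAAI*, 2021.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

D. Hsu, S. Kakade, and T. Zhang. Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672, 2011.

D. Hsu, S. Kakade, and T. Zhang. Random design analysis of ridge regression. *Found. Comput. Math.*, 2014.

S. Lanthaler and N. H. Nelsen. Error bounds for learning with vector-valued random features. *NeurIPS*, 2023.

J. Li, Y. Liu, and W. Wang. Towards sharp analysis for distributed learning with random features. arXiv:1906.03155, 2019.

Y. Liu, J. Liu, and S. Wang. Effective distributed learning with random features: Improved bounds and algorithms. *ICLR*, 2021.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

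I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994. arXiv:1208.2200.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. *NIPS*, 2008.

A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NIPS*, 2017.

C. Wang. On the optimality of random features under general conditions: Misspecified cases and robust learning. arXiv:2610.18333, 2026.

Y. Zhang, J. Duchi, and M. Wainwright. Divide and conquer kernel ridge regression. arXiv:1305.5029, 2013.

## A PRELIMINARY DEFINITIONS

Put $\mu=\lambda/2$, $C_j=Z_j^TZ_j$, $H=C+\mu I$ and $H_j=C_j+\mu I$. Note that $|f_g|_\rho=\|C^{1/2}g\|$. Define
$$\kappa_j=\|H^{1/2}H_j^{-1}H^{1/2}\|,\qquad \kappa=\sum_jw_j\kappa_j.$$
Thus $\kappa_j$ is the least number with $H\preceq\kappa_jH_j$.

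For a function $e$, let $\bar e_j$ be the vector of its values on block $j$, divided by $\sqrt{n_j}$, and let $\|e\|_D^2=\sum_jw_j\|\bar e_j\|^2$. For noise values $\varepsilon_i$, define $\bar\varepsilon_j$ in the same way.

Section B proves Theorem 1 and Corollary 1, and Section C proves Theorem 2. Section D states the general inequalities used.

## B PROOF OF THEOREM 1

### B.1 BOUND TERMS

**Lemma 1.** *Suppose the labels are $y_i=f(x_i)+\varepsilon_i$, for any function $f$ and any numbers $\varepsilon_i$. Let $g=g'+g''\in\mathbb R^m$, $e=f-f_g$ and $A_j=C^{1/2}H_j^{-1}Z_j^T$. Then $\|A_j\|_F^2\le\kappa_j\mathcal N_m$, and*
$$|\bar f-f|_\rho\le\mu\kappa\|H^{-1/2}g'\|+\sqrt{\mu\kappa}\,\|g''\|+|e|_\rho+\sqrt\kappa\,\|e\|_D+\Big\|\sum_jw_jA_j\bar\varepsilon_j\Big\|.$$

*Proof.* Since $Z_j^T$ annihilates constant vectors, $Z_j^T\bar y_j=C_jg+Z_j^T(\bar e_j+\bar\varepsilon_j)$. Hence
$$C^{1/2}(g_j-g)=-\mu C^{1/2}H_j^{-1}(g'+g'')+A_j\bar e_j+A_j\bar\varepsilon_j. \tag{7}$$
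From $C\preceq H\preceq\kappa_jH_j$, $\mu I\preceq H_j$ and $C_j\preceq H_j$ we get
$$\|C^{1/2}H_j^{-1}H^{1/2}\|\le\kappa_j,\qquad \|C^{1/2}H_j^{-1}\|\le\sqrt{\kappa_j/\mu},\qquad A_jA_j^T\preceq\kappa_jC^{1/2}H^{-1}C^{1/2}.$$
The last relation gives $\|A_j\|^2\le\kappa_j$ and $\|A_j\|_F^2\le\kappa_j\mathcal N_m$. Now average (7) with weights $w_j$, apply Cauchy–Schwarz in $j$, and use $|\bar f-f|_\rho\le|\bar f-f_g|_\rho+|e|_\rho$. ∎

**Lemma 2.** *For any $t,\mu>0$, with probability at least $1-e^{-t}$,*
$$\kappa\le4+\frac{17\tau^2(t+\log3n)}{n\mu}.$$

*Proof.* Condition on the features. Form $k=\lfloor n_j/2\rfloor$ disjoint pairs $(x,x')$ in block $j$, and let $z_1,\dots,z_k$ be the corresponding vectors $(\phi(x)-\phi(x'))/(2\tau)$. They are independent, with $\|z_i\|\le1$ and $\mathbb Ez_iz_i^T=B:=C/(2\tau^2)$.

The matrices $X_i=B/4-z_iz_i^T/2$ have norm at most $1$ and satisfy
$$\mathbb EX_i=-\tfrac14B,\qquad \mathbb EX_i^2=\tfrac14\mathbb E\|z_i\|^2z_iz_i^T-\tfrac3{16}B^2\preceq\tfrac14B.$$
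As $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{X_i}\preceq I$. Put $Y=\sum_iX_i$. Applying Proposition 1 to one summand at a time gives $\mathbb E\operatorname{Tr}e^Y\le\operatorname{Tr}I$. Therefore
$$\mathbb E\operatorname{Tr}(e^Y-I-Y)\le\tfrac k4\operatorname{Tr}B\le n_j/8.$$
Let $\Lambda_j=\max\{0,\lambda_{\max}(Y)\}$. The function $e^x-1-x$ is nonnegative, and $e^x\le2+2(e^x-1-x)$. So $\mathbb Ee^{\Lambda_j}\le2+n_j/4\le3n_j$.

The inequality $(u-v)(u-v)^T\preceq2uu^T+2vv^T$, applied to the features centered at $\bar\phi_j$, gives $\sum_iz_iz_i^T\preceq n_jC_j/(2\tau^2)$. Thus $Y\preceq\Lambda_jI$ implies $kC\preceq2n_jC_j+8\tau^2\Lambda_jI$. Since $n_j\le2k+1$ and $C\preceq\tau^2I$,
$$C\preceq4C_j+\frac{\tau^2(16\Lambda_j+1)}{n_j}I,\qquad\text{so}\qquad\kappa_j\le4+\frac{\tau^2(16\Lambda_j+1)}{n_j\mu}.$$

Let $\Lambda=\sum_j(n_j/N)\Lambda_j$. Because $w_j/n_j=n_j/(Nn)$, averaging gives $\kappa\le4+\tau^2(16\Lambda+1)/(n\mu)$. By convexity, $\mathbb Ee^\Lambda\le\sum_j3n_j^2/N=3n$. Markov's inequality now gives $\Lambda\le t+\log3n$ with probability at least $1-e^{-t}$. ∎

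**Lemma 3.** *Let $t>0$ and $\gamma=\mu+t/m$. With probability at least $1-3e^{-t}$, there is $g=g'+g''$ such that, with $e=f_\rho-f_g$,*
$$\|H^{-1/2}g'\|\le R\mu^{s-\frac12},\qquad\|g''\|\le\sqrt3R\gamma^s,\qquad\max\{|e|_\rho,\|e\|_D\}\le10\tau^2R\sqrt{t/m}.$$

*Proof.* If $f_\rho=0$, take $g'=g''=0$. Otherwise let $u=(L_K+\gamma I)^{-1}f_\rho$. Since $\|L_K\|\le\tau^2$, both $\|f_\rho\|_K$ and $\|L_K^{-s}f_\rho\|_K$ are at most $R$. Also $x^{2s}/(x+\gamma)\le\gamma^{2s-1}$ for $x\ge0$. Hence
$$|u|_\rho^2+\gamma\|u\|_K^2=\langle f_\rho,(L_K+\gamma I)^{-1}f_\rho\rangle_K\le R^2\min\{\gamma^{-1},\gamma^{2s-1}\}. \tag{8}$$

The map $K_x\mapsto\psi(x,\cdot)$ preserves inner products. It extends to an isometry $U:\mathcal H_K\to L^2(\varrho)$, and $f=\mathbb E_\omega[(Uf)(\omega)\psi_\omega]$ pointwise. Apply this to $f_\rho=L_Ku+\gamma u$. We obtain $f_\rho=\mathbb E_\omega[(a+h)(\omega)\psi_\omega]$, where
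$$a(\omega)=(UL_Ku)(\omega)=\operatorname{Cov}(u,\psi_\omega),\qquad h=\gamma Uu.$$
We have $\|a\|_{L^2}=\|L_Ku\|_K\le R$. By (8),
$$|a|\le\tau|u|_\rho\le\tau R\sqrt{m/t},\qquad\beta:=\|h\|_{L^2}\le R\min\{1,\gamma^s\}.$$
Let $\tilde h=h\,\mathbf 1\{|h|\le\beta\sqrt{m/t}\}$, so that $\mathbb E|h-\tilde h|\le\beta\sqrt{t/m}$. Define
$$g'=m^{-1/2}(a(\omega_i))_{i\le m},\qquad g''=m^{-1/2}(\tilde h(\omega_i))_{i\le m}.$$

*First bound.* For every $z\in\mathbb R^m$, we have $z^Tg'=\operatorname{Cov}(u,f_z)\le|u|_\rho\|H^{1/2}z\|$. So $\|H^{-1/2}g'\|\le|u|_\rho\le R\mu^{s-1/2}$, by (8) and $\gamma\ge\mu$.

*Second bound.* Apply Proposition 3 to $\zeta_i=t\,\tilde h(\omega_i)^2/(m\beta^2)\in[0,1]$. Their means sum to at most $t$. Hence $\|g''\|^2\le3\beta^2$ with probability at least $1-e^{-t}$.

*Third bound.* Condition on the inputs. Let $\nu$ be the probability measure with $\|f\|_{L^2(\nu)}^2=\frac12\|f\|_{L^2(\rho_{\mathcal X})}^2+\frac12\|f\|_D^2$. The function $f_g$ is the average of $m$ independent copies of $\xi=(a+\tilde h)(\omega)\psi_\omega\in L^2(\nu)$. With $v=2\tau^2R$,
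$$\mathbb E\|\xi\|^2\le v^2,\qquad\|\xi\|\le v\sqrt{m/t},\qquad\|f_\rho-\mathbb E\xi\|\le\tau R\sqrt{t/m}.$$
Apply Proposition 2(ii) to the centered copies, with $V=mv^2$, $M=2v\sqrt{m/t}$ and $x=3v\sqrt{mt}$. It gives $\|f_g-\mathbb E\xi\|\le3v\sqrt{t/m}$ with probability at least $1-2e^{-t}$. Thus $\|e\|_{L^2(\nu)}\le7\tau^2R\sqrt{t/m}$, and $7\sqrt2<10$. ∎

### B.2 PROOF OF THEOREM 1

*Proof.* Let $\varepsilon_i=y_i-f_\rho(x_i)$. Given the inputs and the features, these variables are independent, centered and bounded by $\sigma$. In $\sum_jw_jA_j\bar\varepsilon_j$, they multiply fixed vectors whose squared norms sum to
$$\sum_j\frac{w_j^2}{n_j}\|A_j\|_F^2\le\frac{\kappa\,\mathcal N_m}{n_*},$$
because $w_j/n_j\le1/n_*$. By Proposition 2(i), the last term of Lemma 1 is at most $\sigma\sqrt{2t\kappa\mathcal N_m/n_*}$ with probability at least $1-2e^{-t}$.

Intersect this event with those of Lemmas 2 and 3. With probability at least $1-6e^{-t}$, we have $\kappa\le\Gamma$, and Lemma 1 gives
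$$|\bar f-f_\rho|_\rho\le R\Gamma\mu^{s+\frac12}+R\sqrt{3\Gamma}\sqrt\mu\,\gamma^s+10\tau^2R(1+\sqrt\Gamma)\sqrt{\frac tm}+\sigma\sqrt{\frac{2\Gamma t\,\mathcal N_m}{n_*}}.$$
Since $\mu\le\min\{1,\gamma\}$ and $s\le1/2$,
$$\sqrt\mu\,\gamma^s\le\mu^s\sqrt\gamma\le\mu^{s+1/2}+\sqrt{t/m}.$$
Together with $\Gamma\ge4$, this proves (3).

If $\lambda\asymp n^{-1/(1+r)}$, then $n\lambda\asymp n^{r/(1+r)}$, so $\Gamma=\mathcal O(1+t/(n\lambda))=\mathcal O(t)$. Also $s+\frac12\ge r$ and $\mathcal N_m/n_*\le2\tau^2/(n\lambda)$. Substituting in (3) proves (4). ∎

### B.3 PROOF OF COROLLARY 1

The next lemma is needed only for case (d).

**Lemma 4.** *With probability at least $1-e^{-t}$, we have $\mathcal N_m\le4\mathcal N+t$.*

*Proof.* Let $J:\mathcal H_K\to L^2(\rho_{\mathcal X})$ be $Jf=f-\mathbb Ef$, and let $\psi^0_\omega$ be $\psi_\omega$ minus its mean under $\rho_{\mathcal X}$. Then $L_K=J^*J$ and $\mathbb E[\psi^0_\omega\otimes\psi^0_\omega]=JJ^*$ have the same nonzero eigenvalues $\lambda_k$. Let $P$, of rank $d$, project onto the eigenvectors of $JJ^*$ with $\lambda_k>\mu$.

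Write $C=C'+C''$, where $C'$ and $C''$ are the Gram matrices of the vectors $P\psi^0_{\omega_i}/\sqrt m$ and $(I-P)\psi^0_{\omega_i}/\sqrt m$. Then
$$\mathcal N_m\le\operatorname{Tr}C'(C'+\mu I)^{-1}+\operatorname{Tr}C''(C''+\mu I)^{-1}\le d+\sum_i\min\{1,C''_{ii}/\mu\}.$$
The last step uses Jensen's inequality for the concave function $x/(x+\mu)$ on each diagonal entry. The summands are independent, and their means sum to at most $\sum_{\lambda_k\le\mu}\lambda_k/\mu$. Proposition 3 gives $\mathcal N_m\le2\sum_k\min\{1,\lambda_k/\mu\}+t\le4\mathcal N+t$. ∎

*Proof of Corollary 1.* For both choices of $\lambda$ we have $\Gamma=\mathcal O(t)$, so the middle term of (3) has the required order.

Suppose $r\le1/2$ and $\lambda\asymp n^{-1/(2+2r)}$. The other two terms are $\mathcal O(tn^{-(2r+1)/(4r+4)})$, and $(2r+1)/(4r+4)\ge r/(1+r)$.

Now let $\lambda\asymp n^{-1/(1+r)}$. Only the noise term remains to be bounded. It vanishes in case (a). In case (b), $\mathcal N_m/n_*\le m/n=\mathcal O(n^{-2r/(1+r)})$. In case (c), $p\ge n^{r/(1+r)}$, so $\mathcal N_m/n_*\le2\tau^2/(pn\lambda)=\mathcal O(n^{-2r/(1+r)})$.

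In case (d), add the event of Lemma 4, which fails with probability at most $\delta/7$. Using $\Gamma=\mathcal O(1+t/(n\lambda))$ and $\mathcal N_m\le\min\{4\mathcal N+t,2\tau^2/\lambda\}$, we get
$$\frac{\Gamma\mathcal N_m}{n_*}=\mathcal O\Big(\frac{\mathcal N+t}n+\frac t{(n\lambda)^2}\Big)=\mathcal O\big(tn^{-\frac{2r}{1+r}}\big).\qquad∎$$

## C PROOF OF THEOREM 2

Let $x$ be uniform on $[0,2\pi]$, and let $y$ be an independent uniform sign. Then $f_\rho=0$. For $k\in\mathbb Z\setminus\{0\}$, put
$$\psi_k(x)=\cos kx+\sin kx,\qquad\varrho_k=\frac{c_0}{|k|\log^2(1+|k|)},$$
where $c_0<1$ normalizes the sum. (If a Lebesgue density is wanted, spread the mass $\varrho_k$ over $[k,k+\frac12]$ and use $\psi_k$ on that interval.)

The kernel is $K(x,x')=\sum_k\varrho_k\cos k(x-x')$, and Assumption 1 holds with $\tau=\sqrt2$ for every $r$. The $\psi_k$ are centered and orthonormal, so
$$\Big|\sum_ka_k\psi_k\Big|_\rho^2=\sum_ka_k^2,\qquad\Big\|\sum_ka_k\psi_k\Big\|_K^2=\sum_k\frac{a_k^2}{\varrho_k}. \tag{9}$$

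### C.1 BOUND TERMS

The estimator is linear in the label vector $\mathbf y\in\mathbb R^N$. Hence $\bar f=\sum_k(\ell_k^T\mathbf y)\psi_k$, a finite sum in which the vectors $\ell_k$ depend only on the inputs and the features. Let $m_k$ be the number of times that frequency $k$ is drawn. Call $k$ *good* if $m_k/m\ge4\mu\kappa$.

**Lemma 5.** *If $k$ is good, then $\|\ell_k\|^2\ge1/(8N)$.*

*Proof.* Let $g$ have entries $\sqrt m/m_k$ at the draws of $k$, and zero elsewhere. Then $f_g=\psi_k$ and $\|g\|^2=m/m_k$.

Run the estimator on the labels $\mathbf z=(\psi_k(x_i))_{i\le N}$. By Lemma 1 with $g''=g$, its output is within $\sqrt{\mu\kappa m/m_k}\le1/2$ of $\psi_k$ in the ranking seminorm. So $\ell_k^T\mathbf z\ge1/2$. Since $\|\mathbf z\|^2\le2N$, Cauchy–Schwarz gives the claim. ∎

### C.2 PROOF OF THEOREM 2

*Proof.* Throughout, $n$ is large in terms of $r$ and $A$. Put $\theta=9An^{-1/(1+r)}$. By Lemma 2 with $t=\log8$, with probability at least $7/8$,
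$$4\mu\kappa\le8\lambda+\frac{136\log(24n)}n\le\theta. \tag{10}$$

*Ranking seminorm.* Let $\eta=\max\{2\theta,32/m\}$ and $F=\{k:\varrho_k\ge\eta\}$. We have $\eta\ge1/n$, so $F$ contains every $k$ with $1\le|k|\le c_0/(\eta\log^2(1+n))$. Since $\eta$ decays polynomially in $n$, this gives
$$|F|\ge c_1\min\{m,n^{1/(1+r)}\}/\log^2n$$
for some $c_1=c_1(r,A)>0$.

For $k\in F$, Chebyshev's inequality gives $\mathbb P(m_k<m\varrho_k/2)\le4/(m\varrho_k)\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the $k\in F$ have $m_k/m\ge\varrho_k/2\ge\theta$. Combined with (10), there are at least $|F|/2$ good frequencies with probability at least $1/2$. On this event, (9) and Lemma 5 give
$$\mathbb E_{\mathbf y}|\bar f|_\rho^2=\sum_k\|\ell_k\|^2\ge\frac{|F|}{16N}.$$
Proposition 4, applied given the inputs and the features, proves (5) with probability at least $1/24$.

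*RKHS norm.* If $m\ge1/\theta$, then (6) follows from (5) after decreasing $c$, because $\|\bar f\|_K\ge|\bar f|_\rho$ by (9).

If $m<1/\theta$, then every drawn frequency is good on the event (10). The mass $\sum_{|k|\ge n}\varrho_k$ has order $1/\log n$, while $m\ge n^{2r/(1+r)}/A$. So with probability at least $3/4$, some drawn frequency has $|k|\ge n$, and hence $\varrho_k\le1/n$. Both events hold with probability at least $1/2$, and then
$$\mathbb E_{\mathbf y}\|\bar f\|_K^2\ge\frac{\|\ell_k\|^2}{\varrho_k}\ge\frac n{8N}.$$
Proposition 4 proves (6). ∎

**Remark 5.** The choice $f_\rho=0$ is only a convenience. Adding a signal such as $\psi_1$ to the labels shifts the error by a function that does not depend on the signs. By the symmetry $\mathbf y\mapsto-\mathbf y$ and the triangle inequality, (5) and (6) then each hold with probability at least $1/48$.

## D PROPOSITIONS

**Proposition 1** (Golden–Thompson; see Bhatia, 1997, Section IX.3). *For real symmetric matrices $X$ and $Y$, we have $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$.*

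**Proposition 2** (Pinelis, 1994, Theorem 3.5 and the Bernstein form of Theorem 3.4). *Let $\xi_i$ be finitely many independent centered random vectors in a separable Hilbert space.*

*(i) If $\|\xi_i\|\le b_i$, then $\|\sum_i\xi_i\|\le(2t\sum_ib_i^2)^{1/2}$ with probability at least $1-2e^{-t}$.*

*(ii) If $\|\xi_i\|\le M$ and $\sum_i\mathbb E\|\xi_i\|^2\le V$, then for $x>0$,*
$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2Mx/3}\Big).$$

**Proposition 3** (Chernoff). *If $\zeta_i\in[0,1]$ are independent, then $\sum_i\zeta_i\le2\sum_i\mathbb E\zeta_i+t$ with probability at least $1-e^{-t}$.*

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_i\zeta_i)\le\exp(2\sum_i\mathbb E\zeta_i)$. Apply Markov's inequality. ∎

**Proposition 4** (Paley–Zygmund). *Let $\mathbf y$ be a vector of independent uniform signs, let $G\succeq0$, and put $Q=\mathbf y^TG\mathbf y$. Then $\mathbb P(Q\ge\frac12\mathbb EQ)\ge1/12$.*

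*Proof.* We may assume $G\ne0$. We have $\mathbb EQ=\operatorname{Tr}G$ and $\mathbb EQ^2=(\operatorname{Tr}G)^2+2\sum_{i\ne l}G_{il}^2\le3(\mathbb EQ)^2$. By Cauchy–Schwarz,
$$\tfrac12\mathbb EQ\le\mathbb E\big[Q\,\mathbf 1\{Q\ge\tfrac12\mathbb EQ\}\big]\le\sqrt3\,\mathbb EQ\cdot\mathbb P\big(Q\ge\tfrac12\mathbb EQ\big)^{1/2}.\qquad∎$$
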